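# Integrated supervisory control and free path trajectory generation for hybrid electric ships: conditions for lossless convexification

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex methods for planning the speed and power split of a hybrid electric ship take the path as given. This paper optimizes the path as well. The arrival time is fixed, yaw inertia is neglected, and shaft power is modeled as a surge term plus an induced turning loss. We assume that the surge term is convex with a margin set by the turning loss. Allowing a fictitious vertical velocity then makes the joint problem in path, speed and energy management convex.

We prove that this relaxation is lossless in two settings. The first covers convex missions that permit being ahead of schedule in one direction, when the end velocities do not oppose that direction. It admits any convex power plant whose cost does not decrease with load, including exact power and battery limits. The second covers winding routes through any number of timed waypoints. It requires long legs, course changes below 180°, bounded marginal energy prices, a strictly feasible timetable well above minimum speed, and no hard turn rate limit. In both settings the optimum is global over all planar motions.

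For the first class of missions we also treat the nonlinear coupling of turning drag and propeller load, within a heading and maneuvering envelope. The convexity assumption is evaluated for a published propeller.

## 1. Introduction

**Integrated planning.** The fuel used by a hybrid ship depends on where it sails, how fast it sails, and how the load is shared between converters and battery. Ritari, Katzenburg, Oliveira and Tammi [1] combined the last two decisions in one convex problem. Their aim was an onboard planner that finds a global optimum without an initial guess.

**The fixed path.** The first decision remained outside their problem: candidate paths are generated elsewhere and evaluated one at a time. Yet the decisions are coupled. Turning creates drag, drag loads the propeller, and the cost of that load depends on the battery. Comparing a finite list of paths gives no guarantee against paths outside the list.

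**The obstacle.** Let $w$ be the velocity, $v=|w|$ the speed and $\theta$ the course. Position is linear in $w$, but the turning loss $v\dot\theta^2$ is not convex in $(w,\dot w)$. In the variables $(v,\theta)$, position is nonlinear. The substitution $b=v^2$ used on a fixed path resolves neither difficulty.

**Contribution.** We relax $|w|=v$ to $|w|\le v$ and interpret the missing velocity as vertical. The ship is charged for turning in three dimensions. Under Assumptions A1 and A2 below, and with a fixed arrival time, the resulting problem is convex. We then give conditions under which leaving the sea surface gains nothing.

- Proposition 1 treats missions that permit being ahead of schedule. It also shows that an exact destination can be imposed when falling short of it would save fuel.
- Proposition 2 treats winding routes with long legs, under conditions on prices and the timetable and without a hard turn rate limit. The required leg length is explicit and independent of the number of waypoints.
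- Proposition 3 removes the additive approximation of the turning loss, for the missions of Proposition 1 and within an operating envelope.

To our knowledge, these are the first lossless convexification results in which the path, speed and energy management of a ship are all free.

## 2. Related work

### 2.1 Convex speed and energy planning

Fixed path speed planning is convex for many vehicle models [2], and [1] adds a propeller and a hybrid plant. Moehle [3] works in the time domain, also on a fixed path. He proves tightness by converting slack into extra progress, and Proposition 1 extends this idea to a steered vehicle. The general program of proving that a relaxation solves the original control problem is known as lossless convexification [4].

### 2.2 Planning with a free path

Existing planners often alternate between convex subproblems [5, 6], or combine graph search with nonlinear optimal control [7]. Goaoc, Kim and Lazard [8] reduce shortest bounded-curvature paths through well-separated points to a family of convex problems, without speed or energy decisions. A loss proportional to $|\dot w|^2/|w|$ also appears for fixed-wing aircraft, where Zeng and Zhang [9] use sequential convex approximation.

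### 2.3 Lifted relaxations

Graesdal et al. [10] interpret a semidefinite relaxation of obstacle avoidance as planning in a higher dimension. Here the extra dimension relaxes the vehicle's power model.

Three further ingredients have precedents. The function (6) is, up to normalization, the quantum Fisher information of a $2\times2$ matrix [11]. Folding and convexity arguments for sphere-valued maps occur in the theory of harmonic maps into a hemisphere [12]. The variables (13) are squared components of a complex square root of the velocity, as in Pythagorean hodographs [13].

## 3. Minimum fuel optimal control problem

### 3.1 Vessel and propeller model

**Dynamics.** A *planar motion* is a velocity history $w\in H^1(0,\tau;\mathbb R^2)$ with prescribed end values $w_0,w_1$ and with $0<v_{\min}\le v\le v_{\max}$. Its position is $r(t)=r_0+\int_0^t w$.

We start from the force model of [1] and neglect yaw inertia. The sway and yaw balances then make the hull and rudder side forces proportional to $v\dot\theta$. We take the resistance coefficient to be constant and the rudder inflow to be proportional to $v$. Each induced drag is then proportional to $\dot\theta^2$, and the required thrust is

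$$T=m\dot v+cv^2+k\dot\theta^2,\qquad m,c,k>0. \tag{1}$$

**Shaft power.** For a fixed pitch propeller with advance coefficient $J$, the ratios $T/v^2$ and $P/v^3$ are proportional to $K_T(J)/J^2$ and $K_Q(J)/J^3$. Eliminating $J$ gives

$$P=v^3g(T/v^2). \tag{2}$$

Our main model charges the turning drag at a constant incremental efficiency:

$$P=P_0(v,\dot v)+\beta v\dot\theta^2. \tag{3}$$

The choices $P_0=v^3g(c+m\dot v/v^2)$ and $\beta=kg'(c)$ reproduce (2) on straight courses, and to second order in $(\dot v,\dot\theta)$ about steady sailing. Model (2) itself is treated in Section 4.3. Speed and acceleration limits are imposed by setting $P_0=+\infty$ outside the operating domain.

**Assumption A1.** We have $\beta>0$ and $P_0\ge0$, with $P_0=+\infty$ for $v\notin[v_{\min},v_{\max}]$. The function

$$\Psi(v,\dot v)=P_0(v,\dot v)-\beta\dot v^2/v$$

is convex and lower semicontinuous.

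Section 5 relates A1 to the propeller curves.

**Maneuvering limit.** For some $\Omega\in(0,\infty]$ we require

$$\dot\theta^2+(\dot v/v)^2\le\Omega^2. \tag{4}$$

### 3.2 Energy supply system model

Let $\mathcal C[P]$ be the least fuel needed to supply the load history $P$. A typical example is

$$\mathcal C[P]=\inf_{P_b}\int_0^\tau f\big(t,\;P+P_{\rm aux}+R_bP_b^2-P_b\big)\,dt. \tag{5}$$

Here $P_b$ is the battery power, subject to power limits, charge limits and charge sustainability, and $R_bP_b^2$ is the battery loss. The fuel rate $f(t,\cdot)$ is convex and nondecreasing. Infinite costs express converter ratings, motor ratings and zero-emission periods. Only the following property is needed.

**Assumption A2.** The functional $\mathcal C:L^1(0,\tau)\to(-\infty,+\infty]$ is convex and nondecreasing.

Nonintegrable loads have infinite cost. Feasibility always includes finite cost.

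### 3.3 Minimum fuel problem with a free path

A *mission* is a convex set $\mathcal R$ of continuous position histories. The problem is

$$\textbf{(P-FREE)}\qquad \min\ \mathcal C[P]\quad\text{over planar motions satisfying (3), (4) and } r\in\mathcal R.$$

Varying $\tau$ traces the tradeoff between fuel and voyage time.

**Convexification of the turning loss.** A *lifted motion* is a pair $z=(v,w)\in H^1(0,\tau;\mathbb R^3)$ with $|w|\le v$, with $v_{\min}\le v\le v_{\max}$, and with end values $(|w_0|,w_0)$ and $(|w_1|,w_1)$. It is planar if $|w|=v$ throughout. Define

$$I(z,\dot z)=\sup_{l\in\mathbb R^3}\big(2\,l\cdot\dot z-l^\top M(z)\,l\big),\qquad M(z)=\begin{bmatrix}v&w^\top\\ w&v\,\mathrm{Id}_2\end{bmatrix}, \tag{6}$$

and put $\hat P=\Psi(v,\dot v)+\beta I(z,\dot z)$. The relaxed problem is

$$\textbf{(P-LIFT)}\qquad \min\ \mathcal C[\hat P]\quad\text{over lifted motions with } I\le\Omega^2v \text{ and } r\in\mathcal R.$$

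The function $I$ is a supremum of linear functions of $(z,\dot z)$, so it is convex and lower semicontinuous. Thus (P-LIFT) is convex under A1 and A2. A bound $I\le\iota$ is the $4\times4$ linear matrix inequality

$$\begin{bmatrix}M(z)&\dot z\\ \dot z^\top&\iota\end{bmatrix}\succeq0.$$

Taking $l=(\dot v/v,0,0)$ in (6) also shows that $\hat P\ge P_0\ge0$.

We identify $\mathbb R^2$ with the horizontal plane in $\mathbb R^3$.

**Lemma 1.** *If $W=(w,h)\in H^1(0,\tau;\mathbb R^3)$ and $v=|W|>0$, then $I=|\dot W|^2/v$ almost everywhere. Conversely, if a lifted motion has integrable $\hat P$, then $h=\sqrt{v^2-|w|^2}$ belongs to $H^1$.*

*Proof.* For $l=(l_0,l')\in\mathbb R\times\mathbb R^2$, put $Y=l_0W/v+l'$. Then

$$l\cdot\dot z=Y\cdot\dot W,\qquad l^\top Ml=v|Y|^2.$$

Where $h\ne0$, the vector $Y$ ranges over $\mathbb R^3$. Where $h=0$, it ranges over the horizontal plane, and $\dot h=0$ almost everywhere on this level set. In both cases the supremum is $|\dot W|^2/v$.

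For the converse, $I$ is integrable because $\Psi\ge-\beta\dot v^2/v$. On the open set $\{h>0\}$ the function $h$ is locally $H^1$, so the first part gives $\dot h^2\le v_{\max}I$ there. The functions $h_\varepsilon=\sqrt{h^2+\varepsilon}$ belong to $H^1$. They satisfy $|\dot h_\varepsilon|\le|\dot h|$ on $\{h>0\}$, and $\dot h_\varepsilon=0$ almost everywhere else. They are therefore bounded in $H^1$, and they converge uniformly to $h$. ∎

Every lifted motion with integrable power is thus described by a speed $v$ and a direction $u=W/v\in H^1(0,\tau;S^2)$. If $u_H$ denotes the horizontal part of $u$, then

$$w=vu_H,\qquad I=\dot v^2/v+v|\dot u|^2,\qquad \hat P=P_0(v,\dot v)+\beta v|\dot u|^2. \tag{7}$$

For planar motions, $|\dot u|=|\dot\theta|$. Hence (P-LIFT) is a relaxation of (P-FREE), and any planar optimum of (P-LIFT) is a global optimum of (P-FREE).

### 3.4 Recovery of a planar motion

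We return to the plane by keeping the sideways component of $u$ and directing the rest forward. The forward direction may vary with time.

**Lemma 2.** *Let $u\in H^1(0,\tau;S^2)$ and let $\chi$ be Lipschitz. Put $e=(\cos\chi,\sin\chi)$, $n=(-\sin\chi,\cos\chi)$ and*

$$\delta=\sqrt{1-(u\cdot n)^2}-u\cdot e,\qquad \tilde u=u_H+\delta e. \tag{8}$$

*Then $\tilde u$ is a horizontal unit vector field in $H^1$. We have $\delta\ge0$, with equality exactly when $u$ is horizontal and $u\cdot e\ge0$. Almost everywhere,*

$$|\dot{\tilde u}|\le|\dot u|\quad\text{where }\dot\chi=0,\qquad\quad |\dot{\tilde u}|\le|\dot u|+\frac{|\dot\chi|\,\delta}{u\cdot e+\delta}\quad\text{where }u\cdot e>0.$$

*Proof.* The claims about $\delta$ follow from $1-(u\cdot n)^2=(u\cdot e)^2+u_3^2$. The vector $\tilde u$ has unit length and course

$$\tilde\theta=\chi+\arcsin(u\cdot n)=\chi+\pi/2-\operatorname{dist}_{S^2}(u,n).$$

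Distance is 1-Lipschitz in each argument, so $|\dot{\tilde\theta}|\le|\dot u|+2|\dot\chi|$. This proves the regularity and the first bound.

Where $u\cdot e>0$, differentiating with $\dot n=-\dot\chi e$ gives

$$\dot{\tilde\theta}=\frac{\dot u\cdot n}{\sqrt{1-(u\cdot n)^2}}+\frac{\dot\chi\,\delta}{u\cdot e+\delta}.$$

The first term is at most $|\dot u|$ in absolute value, because $\dot u\perp u$. ∎

We call the replacement of $(v,u)$ by $(v,\tilde u)$ *flattening*.

## 4. Optimality conditions

### 4.1 Forward missions

Fix a horizontal unit vector $e$. A mission is *forward* if $r\in\mathcal R$ implies $r+Xe\in\mathcal R$ for every continuous nondecreasing function $X$ with $X(0)=0$. Forward missions may combine:

- arbitrary convex constraints on the lateral position, such as channel banks or a prescribed final offset;
- lower bounds on the progress $e\cdot r(t)$;
- moving half-planes $a(t)\cdot r(t)\ge b(t)$ with $a(t)\cdot e\ge0$, such as a passing clearance from another vessel.

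**Proposition 1.** *Assume A1 and A2. Let the mission be forward, with $e\cdot w_0\ge0$ and $e\cdot w_1\ge0$.*

*(a) The problems (P-FREE) and (P-LIFT) have the same optimal value. Flattening an optimum of (P-LIFT) along $e$ gives a global optimum of (P-FREE).*

*(b) Add the constraint $e\cdot r(\tau)=x_f$ to both problems, and let $C^*$ be the new optimal value of (P-LIFT). Suppose that some motion, feasible without this constraint, has $e\cdot r(\tau)\le x_f$ and costs less than $C^*$. Then every optimum of the new lifted problem is planar.*

*(c) In the setting of (a), let a feasible planar motion satisfy $e\cdot w\ge0$ throughout. If it is locally optimal with respect to the uniform norm on $w$, then it is globally optimal.*

*Proof.* **Equal values.** Flatten a feasible lifted motion along the constant direction $e$. The end velocities are preserved, because $\delta=0$ at both ends. The new position is $r+e\int_0^tv\delta$, which lies in $\mathcal R$. The speed is unchanged, so by (7) and Lemma 2 neither $I$ nor $\hat P$ increases at almost any instant. Hence (4) holds, and the cost does not increase by A2.

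**Exact destination.** Flatten an optimum. If the continuous function $\delta$ is not identically zero, the flattened motion passes strictly beyond $x_f$ at cost at most $C^*$. Some convex combination of it with the cheaper motion ends exactly at $x_f$, and this combination gives the cheaper motion positive weight. Its cost is below $C^*$, a contradiction. Thus $\delta\equiv0$.

**Local optima.** Let $z$ be the given motion, and suppose that a feasible motion $z'$ is cheaper. For $0<\varepsilon<1$, flattening $(1-\varepsilon)z+\varepsilon z'$ gives a feasible planar motion cheaper than $z$. Its velocity is

$$\sqrt{v_\varepsilon^2-(n\cdot w_\varepsilon)^2}\;e+(n\cdot w_\varepsilon)\,n,$$

where $(v_\varepsilon,w_\varepsilon)$ is the convex combination. Since $e\cdot w\ge0$, this tends uniformly to $w$ as $\varepsilon\to0$, contradicting local optimality. ∎

**Remark 1.** The competing motions may turn back or make loops. The condition on the end velocities restricts only the choice of $e$, since any two vectors lie in a common closed half-plane.

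**Remark 2.** Some restriction on the mission is necessary. Let $w_0=w_1=v_{\min}e$, confine the ship to a straight line, and require it to cover slightly less than $v_{\min}\tau$. No planar motion can do this. A lifted motion with power to spare does it by climbing.

### 4.2 Winding routes

Let $0=t_0<\dots<t_N=\tau$, and let the mission be $r(t_j)=r_j$ for given waypoints. For leg $j$ define

$$D_j=|r_j-r_{j-1}|>0,\qquad d_j=\frac{r_j-r_{j-1}}{D_j},\qquad V_j=\frac{D_j}{t_j-t_{j-1}}.$$

Also put $d_0=w_0/|w_0|$ and $d_{N+1}=w_1/|w_1|$. Such a route may wind arbitrarily many times, so no single direction is forward.

**Proposition 2.** *Assume A1, A2 and the following conditions.*

*(i) We have $\Omega=\infty$ and $P_0\ge c_0v^3$ for some $c_0>0$. Problem (P-LIFT) is feasible for all waypoints sufficiently close to $r_1,\dots,r_N$.*

*(ii) The cost $\mathcal C$ is finite, and there are constants $0<p_-\le p_+$ such that*

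$$p_-\int Q\le\mathcal C[P+Q]-\mathcal C[P]\le p_+\int Q\qquad\text{for all }P,Q\in L^1,\ Q\ge0. \tag{9}$$

*(iii) Each leg admits a speed history $\varphi_j\in H^1$, equal to $v_{\max}$ at both ends, with*

$$\int_{t_{j-1}}^{t_j}P_0(\varphi_j,\dot\varphi_j)\,dt\le\frac{p_-}{2p_+}\,c_0V_j^2D_j. \tag{10}$$

*(iv) For $0\le j\le N$, the angle between $d_j$ and $d_{j+1}$ is at most $\Delta<\pi$. For every leg,*

$$D_j\ge\frac{64\,\ell_j}{\cos^2(\Delta/2)},\qquad \ell_j=\frac{v_{\max}}{V_j}\sqrt{\frac{2p_+\beta}{p_-c_0}}. \tag{11}$$

*Then (P-LIFT) has an optimum. Every optimum is planar and solves (P-FREE) globally.*

The history $\varphi_j$ need not cover the leg. Condition (iii) says that slowing down would save a substantial amount of energy. It holds on sufficiently long legs if the ship can pass from $v_{\max}$ to $v_{\min}$ and back, and $P_0(v_{\min},0)<p_-c_0V_j^3/(2p_+)$.

The proof shows that the multiplier of each leg acts as a tension pulling the ship along that leg. We then flatten along a direction that rotates slowly enough for the gain in progress to pay for the rotation.

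*Proof.* **Prices.** Appendix A shows that an optimum exists. For any optimum $(v,u)$, it also provides a measurable price $p(t)\in[p_-,p_+]$ and horizontal vectors $\lambda_j$ such that $(v,u)$ minimizes

$$\mathcal L=\sum_{j=1}^N\int_{t_{j-1}}^{t_j}\Big(pP_0(v,\dot v)+p\beta v|\dot u|^2-v\,\lambda_j\cdot u\Big)\,dt \tag{12}$$

over all lifted motions with integrable power. The waypoint constraints are absent from this minimization.

**Size of the tension.** Fix a leg and omit its index. Put $L=\int v\,dt\ge D$ and $F=|\lambda|$. On this leg, replace $v$ by $\min(v,\varphi)$ and keep $u$. The end speeds are unchanged, and the turning term does not increase. With $S=\{v>\varphi\}$, minimality gives

$$FL\ge\int_S p\big(P_0(v,\dot v)-P_0(\varphi,\dot\varphi)\big)dt\ge\int_S\big(p_-c_0v^3-p_+P_0(\varphi,\dot\varphi)\big)dt.$$

The last integrand is nonpositive outside $S$, so the inequality remains true when that integral is extended to the whole leg. Jensen's inequality gives $\int v^3dt\ge V^2L$. Together with (10), this yields $F\ge p_-c_0V^2/2$. Consequently

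$$\alpha:=p\beta v^2/F\le\ell^2.$$

**Alignment with the tension.** Use arc length $ds=v\,dt$, write a prime for $d/ds$, and put $\nu=\lambda/F$. By (12), the direction $u$ minimizes

$$E=\int_0^L\Big(\alpha|u'|^2+\tfrac12|u-\nu|^2\Big)ds$$

among unit vector fields with the same end values.

Consider a competitor that turns uniformly along a great circle from $u(0)$ to $\nu$ over a length $\pi\ell$. It stays at $\nu$, and turns to $u(L)$ over the last length $\pi\ell$. A turn through an angle $\psi\in(0,\pi]$ contributes at most $\pi\ell$ to the first term of $E$. It contributes $\pi\ell(1-\sin\psi/\psi)\le\pi\ell$ to the second. Therefore

$$E\le4\pi\ell.$$

**Direction of the tension.** Let $K$ be the generator of rotations about the vertical axis, and put

$$\zeta(s)=\min\Big\{1,\ \frac{s}{\pi\ell},\ \frac{L-s}{\pi\ell}\Big\}.$$

Rotate $u(s)$ about this axis by the angle $\varepsilon\zeta(s)$. Stationarity of $E$ at $\varepsilon=0$ gives

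$$\int\zeta\,\nu\cdot Ku\,ds=2\int\alpha\zeta'\,u'\cdot Ku\,ds.$$

Since $\int\alpha\zeta'^2ds\le2\ell/\pi$, the right side is at most $2\sqrt{2\ell/\pi}\sqrt{4\pi\ell}=4\sqrt2\,\ell$ in absolute value. Moreover, $\int(1-\zeta)\,ds=\pi\ell$ and $\int u_H\,ds=Dd$. It follows that

$$D\,|\nu\cdot Kd|\le(4\sqrt2+\pi)\ell\le8.8\,\ell,\qquad D\,\nu\cdot d\ge L-E>0.$$

Put $\gamma=\cos(\Delta/2)$. By (11), the angle between $\nu$ and $d$ is acute, with sine at most $0.1375\,\gamma^2$. Hence $|\nu-d|\le0.14\,\gamma$.

**A rotating forward direction.** For $0\le j\le N$, let $e_j$ be the unit bisector of $d_j$ and $d_{j+1}$. Both $e_{j-1}$ and $e_j$ lie within the angle $\Delta/2$ of $d_j$. They are therefore joined by an arc of length less than $\pi$ on which $e\cdot d_j\ge\gamma$. On this arc,

$$\mu:=e\cdot\nu\ge\gamma_1:=0.86\,\gamma.$$

Put $A=\sqrt\alpha\,|u'|$ and $B=|u-\nu|$. Since $(A+B)^2\le3(A^2+B^2/2)$, the Cauchy–Schwarz inequality gives

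$$\int_0^L(\gamma_1-A-B)_+\,ds\ge\gamma_1L-\sqrt{12\pi\ell L}=\frac{\ell}{\gamma_1}\Big(Z-\sqrt{12\pi Z}\Big)>\pi\ell,$$

where $Z=\gamma_1^2L/\ell\ge47$ by (11). We can therefore move $e=(\cos\chi,\sin\chi)$ along the arc from $e_{j-1}$ to $e_j$ at the rate

$$\ell|\chi'|=\vartheta\,(\gamma_1-A-B)_+,$$

for a constant $\vartheta\in[0,1)$. Doing this on every leg defines a Lipschitz function $\chi$ on $[0,\tau]$.

**Flattening.** Apply Lemma 2 with this $\chi$. The end velocities are preserved, because $d_0\cdot e_0>0$ and $d_{N+1}\cdot e_N>0$. The change in $\mathcal L$ on a leg is

$$F\int_0^L\Big(\alpha\big(|\tilde u'|^2-|u'|^2\big)-\mu\delta\Big)ds.$$

Where $\chi'=0$, the integrand is at most $-\mu\delta$.

Where $\chi'\ne0$, put $x=\ell|\chi'|$. Then $A+x<\mu-B\le u\cdot e$. In particular, $u\cdot e>0$ and

$$\frac{\delta}{u\cdot e+\delta}\le\min\Big\{1,\ \frac{\delta}{\mu-B}\Big\}.$$

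The second bound of Lemma 2 and $\alpha\le\ell^2$ now give

$$\alpha\big(|\tilde u'|^2-|u'|^2\big)\le\frac{(2Ax+x^2)\,\delta}{\mu-B}\le\frac{(A+x)^2}{\mu-B}\,\delta.$$

The coefficient of $\delta$ on the right is strictly less than $\mu$.

The integrand is thus nonpositive, and it is negative almost everywhere on $\{\delta>0\}$. Minimality of $\mathcal L$ forces $\delta\equiv0$, so $u$ is horizontal. ∎

**Remark 3.** Condition (9) holds for (5) when $f(t,0)$ is integrable and all slopes of $f(t,\cdot)$ lie in $[p_-,p_+]$. Converter limits are then priced, while any feasible set of battery limits can remain hard. The proof uses (9) only to obtain an optimum and the prices in (12). It therefore also applies to hard converter limits whenever an optimum has such prices.

**Remark 4.** The constant 64 has not been optimized, and (11) is a guarantee for open-sea legs. On any route, the equality $|w|=v$ in an optimum of (P-LIFT) certifies global optimality.

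### 4.3 Coupled propeller and turning losses

We return to forward missions and use (1) and (2) without the approximation (3). Measure $\theta$ from $e$, and put $x=e\cdot r$ and $y=n\cdot r$. For $|\theta|<\pi/2$, introduce $b_\pm=v(1\pm\sin\theta)/2$. The vector $(\sqrt{b_+},\sqrt{b_-})$ has length $\sqrt v$ and polar angle $\pi/4-\theta/2$. Hence

$$v=b_++b_-,\qquad \dot y=b_+-b_-,\qquad \dot x=2\sqrt{b_+b_-},\qquad I=\frac{\dot b_+^2}{b_+}+\frac{\dot b_-^2}{b_-}. \tag{13}$$

**Proposition 3.** *Assume A2 and a forward mission. Let $g$ be twice continuously differentiable near $c$, with $g(c)>0$, $g'(c)>0$ and*

$$\frac{k}{m^2}<\frac12\left(\frac{g''(c)}{g'(c)}-\frac{g'(c)}{6g(c)}\right). \tag{14}$$

*For each $\theta_{\max}<\pi/2$ there is $\kappa_0>0$, depending only on $g,m,c,k$ and $\theta_{\max}$, with the following property. Consider (P-FREE) with power (2), heading limit $|\theta|\le\theta_{\max}$ and $\Omega\le\kappa_0v_{\min}$. Relaxing the progress equation to $\dot x\le2\sqrt{b_+b_-}$ gives a convex problem in $(b_+,b_-,x,y)$ with the same optimal value. Restoring equality in any of its optima gives a global optimum of the original problem.*

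*Proof.* By (13), the speed limits, heading limits and end velocities are linear constraints. The constraint $I\le\Omega^2v$ and the relaxed progress equation are convex. Appendix B shows that (2) is convex in $(b_\pm,\dot b_\pm)$ on the resulting envelope, so the cost is convex by A2.

Restoring equality adds a nondecreasing function to $x$ and changes nothing else. It preserves the cost and, since the mission is forward, feasibility. ∎

## 5. Validation of the convexity assumption

### 5.1 Steady sailing

Take $P_0=v^3g(c+m\dot v/v^2)$ and $\beta=kg'(c)$. At $\dot v=0$, the Hessian of $\Psi$ is

$$\begin{bmatrix}6vg&mg'\\ mg'&(m^2g''-2kg')/v\end{bmatrix}.$$

It is positive definite exactly when (14) holds. Thus (14) also implies A1 on any given speed range, for sufficiently small acceleration limits.

By (1), the largest ratio of centripetal force to resistance in a steady turn is

$$\max_{\dot\theta}\frac{mv\dot\theta}{cv^2+k\dot\theta^2}=\frac{m}{2\sqrt{kc}}.$$

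Condition (14) requires this ratio to exceed a threshold set by the propeller.

### 5.2 A published propeller

The examples in [1] use $K_T=0.3-0.35J^2$ and $K_Q=0.041(1-J^2)$. Put $Y=J^{-2}$. After rescaling, which preserves $kc/m^2$, we may take $m=1$ and

$$T/v^2=0.3Y-0.35,\qquad g=Y^{3/2}-Y^{1/2}.$$

Suppose the ship cruises at $J=0.7$, so that $Y_0=1/0.49$. Then $c\approx0.2622$, $g(c)\approx1.487$, $g'(c)\approx5.976$ and $g''(c)\approx6.786$. Condition (14) holds for $kc/m^2\le0.061$, and therefore for force ratios of at least $2.03$.

Convexity extends well beyond steady sailing. With $a=\dot v/v^2$, and with $g$ and its derivatives evaluated at $c+a$, the Hessian determinant of $\Psi$ is

$$\big(6gg''-g'^2-2ag'g''\big)-\beta\big(12g-8ag'+2a^2g''\big).$$

Consider loadings $0\le c+a\le3c$, so that $Y\ge7/6$. The first bracket equals

$$\frac{9Y_0-6-6/Y-Y_0/Y^2}{0.36}\ge15.9.$$

The second bracket has derivative $4(g'-ag'')+2a^2g'''$. Concavity of $g'$ gives $g'-ag''\ge g'(c)$, while $|g'''|\le20.5$ and $a^2\le0.276$. This bracket is therefore increasing, and it is at most $30.5$, its rounded value at loading $3c$.

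If $kc/m^2\le0.02$, then $\beta\le0.456$. The determinant is then positive, and $g''\ge4.6>2\beta$. For force ratios of at least $3.54$, A1 thus holds on every closed convex operating domain between zero thrust and three times the cruise loading. The force ratio must be determined for each hull, and ships with high turning drag can fail the condition.

## 6. Conclusion

When propeller losses provide the convexity required by A1, the path need not be fixed to obtain a convex planning problem. Under the conditions of Propositions 1 and 2, one convex program finds the globally optimal path, speed and power split, for forward missions and for winding routes with long legs.

Unlike [1], the formulation omits yaw inertia and indexes its constraints by time. Nonconvex obstacles and geographic emission zones require passing times to be chosen separately, and the resulting missions are not always covered by the propositions. No numerical experiments are reported. Optimizing the passing times within a convex problem, and allowing a hard turn rate limit on winding routes, remain open.

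## Appendix A. Existence of an optimum and of prices

We work under the assumptions of Proposition 2 and use two standard facts [14, Chapter I]. A lower semicontinuous convex function on a Banach space is weakly lower semicontinuous. A convex function that is finite at a point and bounded above near it has a subgradient there.

**Existence.** By (9), $\mathcal C[\hat P]\ge\mathcal C[0]+p_-\int\hat P$. The function $\Psi$ has an affine minorant. Also $I\ge|\dot z|^2/(2v_{\max})$, because $M(z)\preceq2v\,\mathrm{Id}_3$. Minimizing sequences are therefore bounded in $H^1$, and the constraints are closed and convex.

It remains to check lower semicontinuity of the cost. Let $z_i\to z$ in $H^1$ with bounded costs, and pass to a subsequence whose derivatives converge almost everywhere. Then $\liminf\hat P_i\ge\hat P$ almost everywhere, so $\hat P\in L^1$ by Fatou's lemma. By (9),

$$\mathcal C[\hat P_i]\ge\mathcal C[\hat P]-p_+\int(\hat P-\hat P_i)_+.$$

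The last integral tends to zero by dominated convergence. Hence an optimum exists.

**Prices.** For $Q\in L^1$ and $\rho\in(\mathbb R^2)^N$, let $\mathcal V(Q,\rho)$ be the infimum of $\mathcal C[\hat P+Q]$ over lifted motions satisfying

$$\int_{t_{j-1}}^{t_j}w\,dt=r_j-r_{j-1}+\rho_j\qquad\text{for all }j.$$

The function $\mathcal V$ is convex, and $\mathcal V(Q,\rho)\ge\mathcal C[Q]>-\infty$. By (i), $\mathcal V(0,\cdot)$ is finite near zero, and hence bounded above near zero. By (9),

$$\mathcal V(Q,\rho)\le\mathcal V(0,\rho)+p_+\|Q\|_1.$$

Thus $\mathcal V$ has a subgradient $(p,\lambda)\in L^\infty\times(\mathbb R^2)^N$ at the origin. Testing it with $(\pm Q,0)$ for $Q\ge0$ and using (9) gives $p_-\le p\le p_+$.

Let $z^*$ be any optimum, and let $z$ be a lifted motion with integrable power. Choose $Q=\hat P^*-\hat P$ and $\rho_j=\int_{t_{j-1}}^{t_j}(w-w^*)\,dt$. Using $z$ as a competitor gives $\mathcal V(Q,\rho)\le\mathcal C[\hat P^*]=\mathcal V(0,0)$. The subgradient inequality therefore yields

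$$\int p\,(\hat P^*-\hat P)\,dt+\sum_j\lambda_j\cdot\rho_j\le0.$$

By (7), this says that $z^*$ minimizes (12).

## Appendix B. Convexity of the coupled power model

Dividing all forces by $m$, we may assume $m=1$. The variables $b_\pm$ are linearly equivalent to $v$ and $q=v\sin\theta$. Vary $(v,q,\dot v,\dot q)$ along a straight line with parameter $\varepsilon$, and denote derivatives along it by subscripts. Put

$$a=\frac{\dot v}{v^2},\qquad \kappa=\frac{\dot\theta}{v},\qquad \sigma=\frac{v_\varepsilon}{v},\qquad \xi=\frac{\dot\sigma}{v},\qquad \eta=\frac{\dot\theta_\varepsilon}{v}.$$

Differentiating $q=v\sin\theta$ twice gives $\theta_{\varepsilon\varepsilon}=\theta_\varepsilon^2\tan\theta-2\sigma\theta_\varepsilon$. Take the time derivative and complete the square. With $G=\eta\sin\theta-\xi\cos\theta$, we obtain

$$\frac{\kappa\,\dot\theta_{\varepsilon\varepsilon}}{v}=(\kappa\theta_\varepsilon\sec\theta+G)^2-G^2-2\kappa\sigma\eta\ \ge\ -G^2-2\kappa\sigma\eta.$$

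Direct differentiation also gives

$$a_\varepsilon=\xi-a\sigma,\qquad a_{\varepsilon\varepsilon}=2a\sigma^2-4\sigma\xi,$$

$$\kappa_\varepsilon=\eta-\kappa\sigma,\qquad \kappa_{\varepsilon\varepsilon}=\dot\theta_{\varepsilon\varepsilon}/v-2\sigma\eta+2\kappa\sigma^2.$$

The power is $P=v^3g(\Lambda)$ with $\Lambda=c+a+k\kappa^2$. Therefore

$$P_{\varepsilon\varepsilon}/v^3=6g\sigma^2+6g'\sigma\Lambda_\varepsilon+g''\Lambda_\varepsilon^2+g'\Lambda_{\varepsilon\varepsilon}.$$

Substitute the preceding formulas and use $\eta^2-G^2=(\eta\cos\theta+\xi\sin\theta)^2-\xi^2$. Wherever $g'(\Lambda)\ge0$, the result is

$$\begin{aligned}\frac{P_{\varepsilon\varepsilon}}{v^3}\ge{}&\big(6g-(4a+6k\kappa^2)g'\big)\sigma^2+2g'\sigma\xi+g''\big(\xi-a\sigma+2k\kappa(\eta-\kappa\sigma)\big)^2\\&+2kg'\big((\eta\cos\theta+\xi\sin\theta)^2-\xi^2\big).\end{aligned} \tag{15}$$

The right side is a quadratic form in $(\sigma,\xi,\eta)$. At $a=\kappa=0$ it equals

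$$6g\sigma^2+2g'\sigma\xi+(g''-2kg')\xi^2+2kg'(\eta\cos\theta+\xi\sin\theta)^2.$$

By (14), this is positive definite for $|\theta|\le\theta_{\max}<\pi/2$. By compactness, there is $\kappa_0>0$ such that $g'(\Lambda)>0$ and the form in (15) is positive semidefinite whenever $a^2+\kappa^2\le\kappa_0^2$ and $|\theta|\le\theta_{\max}$. This $3\times3$ matrix condition also provides a test for admissible values of $\kappa_0$.

Finally, (4) gives $a^2+\kappa^2\le\Omega^2/v_{\min}^2\le\kappa_0^2$. The second derivative of $P$ is thus nonnegative along every segment in the convex envelope of Proposition 3, so $P$ is convex there. ∎
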